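# How Many Unnamed Exceptions Can Defeasible DL-Lite$_\mathcal R$ Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DL-Lite$_\mathcal R$ knowledge bases with justified exceptions, the cost of reasoning depends on the number $n$ of Skolem terms that reach defeasible axioms. Bozzato, Eiter and Serafini showed that instance checking is in coNP if $n$ is constant, and in $\Pi^p_2$ if $n$ is polynomial in the size $N$ of the knowledge base. We determine how far these two restrictions can be relaxed, assuming unique names and defeasible axioms in normal form.

Let $d$ be an efficiently computable bound on the number of defeasible role axioms. Then justification is tractable, and instance checking is in coNP, for
$$n=O\Big(1+\frac{\log N}{d+\log\log N}\Big).$$
If $n$ exceeds this threshold by a factor tending to infinity, the first claim fails under the Exponential Time Hypothesis and the second under its nondeterministic version. Definite programs that derive justifications then need superpolynomial ground size, unconditionally. For data complexity, the threshold is $\log N$ under the same hypotheses. If defeasible role axioms are unrestricted, membership in $\Pi^p_2$ fails unconditionally for every $n=N^{\omega(1)}$, and instance checking for non-recursive knowledge bases is coNExp$^{\rm NP}$-complete.

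## 1 Introduction

Defeasible axioms allow an ontology to state what normally holds. In the approach of Bozzato, Eiter and Serafini (2018; 2021), such an axiom may be overridden only if the exception is *justified*, that is, if the violation holds in every model that makes the same exceptions. In DL-Lite$_\mathcal R$, exceptions may concern individuals introduced by existential axioms. A justification must then cover every way of identifying these individuals with elements that are already exceptional.

To control this effect, Bozzato et al. (2021) call a defeasible knowledge base (DKB) *$n$-derivation exception safe*, or *$n$-de safe*, if at most $n$ Skolem terms reach its defeasible axioms. Their Proposition 11 and Theorem 7 treat two cases. For constant $n$, justification is tractable and entailment is coNP-complete. For polynomial $n$, the problems are $D^p$-complete and $\Pi^p_2$-complete. They also outline an answer set programming (ASP) encoding that inspects all identifications, whose grounding grows like $N^n$ for DKBs of size $N$.

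The limit of the first case matters for ASP, since a polynomial-time translation to cautious reasoning in ground normal programs requires membership in coNP. In this paper we locate the limits of both cases. Throughout, names are unique and defeasible axioms are in normal form. Our contributions are the following.

- In Section 3 we give an algorithm whose running time is $2^{O(n(d+\log(n+1)))}$ times a polynomial, where $d$ is the number of defeasible role axioms. For a fixed TBox, the first factor is $2^{O(n)}$.
- In Section 4 we show that the resulting bounds on $n$ are optimal, for polynomial-time computable bounds on $d$. This assumes the Exponential Time Hypothesis (ETH) for justification and its nondeterministic version (NETH) for instance checking. For definite programs that derive justifications, we prove a size bound without any hypothesis.
- In Section 5 we show that, with unrestricted defeasible role axioms, the polynomial bound on $n$ cannot be relaxed. We also settle the complexity of instance checking for non-recursive DKBs.

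The table summarizes the results for instance checking. In the first four rows, membership holds if $n$ is within a constant factor of the limit and fails if the ratio tends to infinity. In the last row, it fails for $n=N^{\omega(1)}$.

| Class | DKBs | Known bound on $n$ | Limit | Optimality assumes |
|---|---|---|---|---|
| coNP | all | constant | constant | NETH |
| coNP | at most $d$ defeasible role axioms | constant | $1+\frac{\log N}{d+\log\log N}$ | NETH |
| coNP | no defeasible role axioms | constant | $\frac{\log N}{\log\log N}$ | NETH |
| coNP | fixed TBox (worst case) | constant | $\log N$ | NETH |
| $\Pi^p_2$ | all | polynomial | polynomial | nothing |

The two longer proofs are given in the Appendix.

## 2 Preliminaries

**Syntax.** A role $Q$ is a role name $R$ or its inverse $R^-$. A basic concept $C$ is a concept name $A$ or has the form $\exists Q$. A DKB $\mathcal K$ is a finite set of

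- strict axioms $C\sqsubseteq C'$, $C\sqsubseteq\neg C'$, $Q\sqsubseteq Q'$, $\mathrm{Dis}(Q,Q')$, $\mathrm{Inv}(R,S)$ and $\mathrm{Irr}(R)$;
- strict assertions $A(a)$, $\neg A(a)$, $R(a,b)$ and $\neg R(a,b)$;
- defeasible axioms $\mathrm D(A\sqsubseteq B)$, $\mathrm D(R\sqsubseteq S)$, $\mathrm D(\mathrm{Inv}(R,S))$ and $\mathrm D(\mathrm{Irr}(R))$.

These are the defeasible axioms of the normal form of Bozzato et al. (2021). The last three kinds are *defeasible role axioms*. The *size* $N$ of $\mathcal K$ is its number of members, and its *TBox* consists of all members other than assertions.

**Semantics.** Interpretations have a fixed countably infinite domain $\Delta$. We assume unique names and identify the *named* individuals, those occurring in $\mathcal K$, with elements of $\Delta$.

A *clashing assumption* is a pair $\langle\alpha,\mathbf e\rangle$, where $\mathrm D(\alpha)\in\mathcal K$ and $\mathbf e$ is an element or a pair, according to the form of $\alpha$. For a set $\chi$ of clashing assumptions, a *$\chi$-model* satisfies the strict part of $\mathcal K$ and every instance $\alpha(\mathbf e)$ of a defeasible axiom with $\langle\alpha,\mathbf e\rangle\notin\chi$.

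Each defeasible axiom is a Horn clause with one body atom, except that $\mathrm{Inv}(R,S)$ consists of two such clauses. The minimal *clashing sets* of Bozzato et al. (2021, Table 1) are the negations of instances of these clauses. Accordingly, $\chi$ is *justified* if it has a model and, for every $\langle\alpha,\mathbf e\rangle\in\chi$, some clause of $\alpha$ is false at $\mathbf e$ in all $\chi$-models.

Larger clashing sets justify nothing more. This needs an argument only for Inv: the models of a set of assertions are closed under union, so if they all falsify $\mathrm{Inv}(R,S)$ at $\mathbf e$, they all falsify the same clause.

We write $\mathcal K\models\psi$ if $\psi$ holds in all $\chi$-models for all justified $\chi$. We study three problems:

- *Model existence:* given $\mathcal K$ and a finite $\chi$, is there a $\chi$-model?
- *Justification:* given $\mathcal K$ and a finite $\chi$, is $\chi$ justified?
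- *Instance checking:* given $\mathcal K$ and an assertion $\psi$ of the form $A(a)$ or $R(a,b)$ over its symbols, does $\mathcal K\models\psi$ hold?

**Safety.** With fresh concept names, we can arrange that $\exists Q$ occurs only in axioms $A\sqsubseteq\exists Q$ and $\exists Q\sqsubseteq A$. After Skolemization, $\mathcal K$ consists of facts, *positive clauses*
$$A(x)\to B(x),\quad Q(x,y)\to A(x),\quad Q(x,y)\to Q'(x,y),\quad A(x)\to Q(x,f_Q(x)),$$
and *negative clauses*. A negative clause forbids two concept names on one element, two roles on one pair, a loop, or a ground atom.

The *chase* $\mathit{Ch}$ is the closure of the facts under all positive clauses, strict or defeasible. A Skolem term is *critical* if it occurs in an atom of $\mathit{Ch}$ whose predicate occurs in the body of a defeasible clause. The DKB is *$n$-de safe* if it has at most $n$ critical terms, and *non-recursive* if it has finitely many. This is the definition of Bozzato et al., with derivability read as forward chaining, as in their test for safety.

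**Example 1.** Let $\mathcal K$ contain
$$\mathit{Project}\sqsubseteq\exists \mathit{manager},\quad \exists \mathit{manager}^-\sqsubseteq \mathit{Staff},\quad \exists \mathit{manager}^-\sqsubseteq\neg \mathit{Teacher},\quad \mathrm D(\mathit{Staff}\sqsubseteq \mathit{Teacher}),$$
together with $\mathit{Staff}(\mathit{bob})$ and $n\ge1$ projects. The critical terms are the $n$ managers. A single exception at $\mathit{bob}$ is justified, since he must then manage every project. Hence $\mathcal K\not\models\mathit{Teacher}(\mathit{bob})$. If we add $\mathit{Staff}(\mathit{ann})$ and $\neg\mathit{Teacher}(\mathit{ann})$, all managers can be identified with $\mathit{ann}$, who is exceptional anyway. Now $\mathit{Teacher}(\mathit{bob})$ is entailed. ◇

**Complexity.** For functions $n(N)$ and $d(N)$, let $\mathcal C(n,d)$ be the class of DKBs that, with $N$ their size, are $n(N)$-de safe and have at most $d(N)$ defeasible role axioms. For $N\ge4$, put
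$$\theta_d(N)=1+\frac{\log N}{d(N)+\log\log N}.$$
A problem is in a complexity class *on* $\mathcal C(n,d)$ if some problem of that class agrees with it on all inputs whose DKB lies in $\mathcal C(n,d)$.

ETH states that, for some $\varepsilon>0$, satisfiability of 3-CNFs with $q$ clauses cannot be decided in time $O(2^{\varepsilon q})$ (Impagliazzo et al. 2001). NETH states the same for nondeterministic recognition of the unsatisfiable ones (cf. Carmosino et al. 2016).

## 3 Reasoning with Few Unnamed Exceptions

It is convenient to exempt single clauses. Let $X$ be a set of pairs $(\gamma,\mathbf e)$, where $\gamma$ is a defeasible clause. An *$X$-model* satisfies the strict part of $\mathcal K$ and every $\gamma(\mathbf e)$ with $(\gamma,\mathbf e)\notin X$. Each $\chi$ gives a set $X_\chi$ with the same models. Moreover, $\gamma(\mathbf e)$ is false in all $\chi$-models iff $X_\chi\setminus\{(\gamma,\mathbf e)\}$ has no model.

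Let $h$ map ground terms into $\Delta$ and fix the named individuals. Define $\mathit{Ch}_h$ like $\mathit{Ch}$, but omit the instances $\gamma(\mathbf t)$ with $(\gamma,h(\mathbf t))\in X$. Let $\mathcal I_h$ be the image of $\mathit{Ch}_h$ under $h$.

For finite $X$, let $\Delta_X$ consist of the named individuals and the elements occurring in $X$. We identify the Skolem terms with distinct elements outside $\Delta_X$. A *placement* maps each critical term to itself or into $\Delta_X$, and fixes all other terms.

**Lemma 1.**

1. Every $X$-model contains an $X$-model of the form $\mathcal I_h$.
2. If $X$ is finite and has a model, then $\mathcal I_p$ is an $X$-model for some placement $p$.
3. If $\mathcal K$ is $n$-de safe, every justified $\chi$ mentions at most $n$ unnamed elements.

*Proof.* The body of a positive clause is one atom with distinct variables. Hence each of its matches in $\mathcal I_h$ is the image of a match in $\mathit{Ch}_h$. So for any $h$, only a negative clause can prevent $\mathcal I_h$ from being an $X$-model.

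(1) Interpret each $f_Q$ by a function that selects $Q$-successors in the given model where they exist, and let $h$ evaluate terms. By induction on derivations, $\mathcal I_h$ is contained in the model. Negative clauses survive the deletion of atoms.

(2) Take $h$ from (1). Put $p(t)=h(t)$ if $t$ is critical and $h(t)\in\Delta_X$, and $p(t)=t$ otherwise. If the body of a defeasible $\gamma(\mathbf t)$ is in $\mathit{Ch}$, then the terms $\mathbf t$ are named or critical. Thus $(\gamma,p(\mathbf t))\in X$ iff $(\gamma,h(\mathbf t))\in X$, and so $\mathit{Ch}_p=\mathit{Ch}_h$.

The map that fixes $\Delta_X$ and agrees with $h$ on Skolem terms is therefore a homomorphism from $\mathcal I_p$ to $\mathcal I_h$. Hence $\mathcal I_p$ satisfies the strict negative clauses. Every loop of $\mathcal I_p$ lies in $\Delta_X$ and is also a loop of $\mathcal I_h$, which takes care of defeasible irreflexivity.

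(3) Take a $\chi$-model $\mathcal I_h$. For each $\langle\alpha,\mathbf e\rangle\in\chi$, the body of a clause of $\alpha$ holds at $\mathbf e$ in $\mathcal I_h$. So $\mathbf e$ consists of images of named or critical terms. □

Trying all placements gives an exponent that grows with $n$. Items (2) and (3) of the next result avoid this.

**Proposition 1.** Let $\mathcal K$ be $n$-de safe with $d$ defeasible role axioms, let $X$ be finite, and let $M=N+|X|+n$.

1. For a given placement $p$, one can decide in time $M^{O(1)}$ whether $\mathcal I_p$ is an $X$-model.
2. The existence of an $X$-model is decidable in time $2^{O(n(d+\log(n+1)))}M^{O(1)}$.
3. For a fixed TBox, it is decidable in time $2^{O(n)}M^{O(1)}$.

The proof is in Appendix A.1. The algorithm spends $O(d)$ bits per critical term to record which role clauses are exempt on the edge to its parent. It spends another $O(\log n)$ bits to record, by color coding, which terms coincide. What remains is a constraint problem on a forest.

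**Theorem 1.** If $n=O(\theta_d)$, then on $\mathcal C(n,d)$ model existence and justification are in PTime, and instance checking is in coNP. For every fixed TBox, the same holds for $O(\log N)$-de safe DKBs.

*Proof.* Consider the existence of an $X$-model. If $\theta_d(N)\le2$, then $n$ is bounded by a constant, and we try all placements. Otherwise $n(d+\log(n+1))=O(\log N)$, and we use Proposition 1(2). For a fixed TBox we use Proposition 1(3). In each case the time is polynomial.

Justification takes at most $2|\chi|+1$ such tests. To refute $\mathcal K\models\psi$, guess $\chi$, which has polynomial size by Lemma 1(3). Then check that $\chi$ is justified and that $\mathcal K\cup\{\neg\psi\}$ has a $\chi$-model. Adding $\neg\psi$ does not change the chase. □

## 4 Lower Bounds

### 4.1 Closing the Domain

Our reductions share a device adapted from the proof of Proposition 11 of Bozzato et al. (2021). Fix a finite set $U$ of individuals with a distinguished member $o$, and let $\delta$ be the axiom $\mathit{Dom}\sqsubseteq\mathit{Ok}$. The DKB contains
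$$\mathrm D(\delta),\qquad \mathit{Dom}(a)\ \ (a\in U),\qquad \neg\mathit{Ok}(a)\ \ (a\in U\setminus\{o\}).$$
We use two operations.

- To *confine* a role $R$ to $\rho\subseteq U^2$, add $\exists R^-\sqsubseteq\mathit{Dom}$, $\exists R^-\sqsubseteq\neg\mathit{Ok}$, and $\neg R(a,b)$ for all $(a,b)\in U^2\setminus\rho$. If $\delta$ has exceptions only in $U$, then every $R$-edge starting in $U$ lies in $\rho$. If $\mathit{Ok}(o)$ holds, no $R$-edge enters $o$.
- To *mask* $\mathrm D(T\sqsubseteq S)$ at $(a,b)$, assert $T(a,b)$ and $\neg S(a,b)$.

Let $\chi_0$ consist of the exceptions to $\delta$ on $U\setminus\{o\}$ and the exceptions at all masks. The assertions violate these instances, so every $\chi$ that has a model contains $\chi_0$. Let $\chi_1=\chi_0\cup\{\langle\delta,o\rangle\}$.

**Lemma 2.** If $\chi_1$ has a model, the following are equivalent: (a) $\chi_0$ has a model; (b) $\chi_0$ is justified; (c) $\chi_1$ is not justified; (d) $\mathcal K\models\mathit{Ok}(o)$.

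*Proof.* The clashing sets for $\chi_0$ are asserted, and the $\chi_0$-models are exactly the $\chi_1$-models that satisfy $\mathit{Ok}(o)$. So (a), (b) and (c) are equivalent.

Suppose $\chi_0$ has a model. This is also a model of any justified $\chi$, and it violates nothing outside $\chi_0$. Hence $\chi=\chi_0$, and (d) follows. If $\chi_0$ has no model, then $\chi_1$ is justified and its models falsify $\mathit{Ok}(o)$. □

### 4.2 Combined Complexity

Fix $k\ge3$, and let $G$ be a graph on $\{1,\dots,m\}$. We construct a DKB $\mathcal K_G$ in which $O(k^2)$ critical terms choose the vertices and edges of a $k$-clique. The other critical terms compare these choices. We will need only $O(\theta_d)$ terms for each comparison.

**Choices.** There is a *hub* $i$ for each $i\in\{1,\dots,k\}$ and a hub $ij$ for each $i<j$. Each hub $g$ has a set $\mathit{Val}(g)$ of individuals:
$$\mathit{Val}(i)=\{(i,v): 0\le v\le m\},\qquad \mathit{Val}(ij)=\{(ij,0,0)\}\cup\{(ij,u,v): 1\le u,v\le m,\ u\ne v\}.$$
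We take $o=(1,0)$. The set $U$ consists of these values, an individual $r$, and the individuals $z_{e,a}$ introduced below.

Add $\mathit{Root}(r)$ and, for each hub $g$, the axiom $\mathit{Root}\sqsubseteq\exists H_g$, with $H_g$ confined to $\{r\}\times\mathit{Val}(g)$. The graph enters only through the assertions
$$\neg H_{ij}(r,(ij,u,v))\qquad\text{for distinct non-adjacent vertices }u,v.\tag{1}$$

The *links* are the sets $\{i,ij\}$ and $\{j,ij\}$. On the link $\{i,ij\}$, the values $(i,u)$ and $(ij,u,v)$ *show* $u$. On $\{j,ij\}$, the values $(j,v)$ and $(ij,u,v)$ show $v$.

Call a choice of one value per hub *coherent* if it respects (1) and both values on each link show the same number. A coherent choice either uses $0$ everywhere, and so contains $o$, or avoids $0$ and describes a $k$-clique. Every $k$-clique arises in this way.

**Comparisons.** For a number $s$, each link $e$ gets individuals $z_{e,1},\dots,z_{e,s}$. For $g\in e$ and $1\le a\le s$, add
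$$\exists H_g^-\sqsubseteq\exists P_{e,g,a}.$$
We complete $\mathcal K_G$ with one of two tests.

*The permutation test* uses no defeasible role axiom. Let $s$ be least with $s!>m$, and fix distinct permutations $\pi_0,\dots,\pi_m$ of $\{1,\dots,s\}$. Confine $P_{e,g,a}$ to the pairs $(x,z_{e,\pi_v(a)})$ such that $x\in\mathit{Val}(g)$ shows $v$ on $e$. For $e=\{g,g'\}$ and all $a\ne a'$, add
$$\exists P_{e,g,a}^-\sqsubseteq\neg\exists P_{e,g',a'}^-.$$
The edges leaving two values that show $v$ and $v'$ satisfy these axioms iff $\pi_v(a)\ne\pi_{v'}(a')$ for all $a\neq a'$. Since both maps are bijections, this holds iff $v=v'$.

*The block test* uses $2b$ defeasible role axioms, where $1\le b\le\ell=\lceil\log(m+1)\rceil$. Let $s=\lceil\ell/b\rceil$, and write each $v\le m$ as $s$ blocks of $b$ bits. Confine $P_{e,g,a}$ to $\mathit{Val}(g)\times\{z_{e,a}\}$. For $1\le c\le b$ and $\beta\in\{0,1\}$, add
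$$P_{e,g,a}\sqsubseteq T_{c,\beta}\ \ (\text{all }e,g,a),\qquad \mathrm D(T_{c,\beta}\sqsubseteq S_{c,\beta}),\qquad \exists S_{c,0}^-\sqsubseteq\neg\exists S_{c,1}^-.$$
Mask $\mathrm D(T_{c,\beta}\sqsubseteq S_{c,\beta})$ at $(x,z_{e,a})$ whenever $x$ shows $v$ on $e$ and bit $c$ of block $a$ of $v$ differs from $\beta$. A $P$-edge $(x,z_{e,a})$ must then belong to $S_{c,\beta}$ precisely for the correct bit $\beta$. So again the edges leaving two values are compatible iff the values show the same number.

**Lemma 3.** With either test, $\mathcal K_G$ has at most $3k^2s$ critical terms, $\chi_1$ has a model, and $\chi_0$ has a model iff $G$ has a $k$-clique.

*Proof.* The Skolem terms of the chase are the terms $f_{H_g}(r)$ and $f_{P_{e,g,a}}(f_{H_g}(r))$. There are at most $k^2+2k^2s$ of them.

Given a coherent choice $(x_g)$, take the asserted facts, the edges $H_g(r,x_g)$, and the unique permitted $P_{e,g,a}$-edge leaving each $x_g$. For the block test, add the resulting $T$-edges and unmasked $S$-edges. Add $\mathit{Ok}(o)$ unless $o$ is chosen. This is a $\chi_1$-model, and a $\chi_0$-model if $o$ is not chosen. Thus the zero choice gives a $\chi_1$-model, and a clique gives a $\chi_0$-model.

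Conversely, in a $\chi_0$-model pick an $H_g$-successor $x_g$ of $r$ for each hub. By confinement, $x_g\in\mathit{Val}(g)\setminus\{o\}$, and all permitted $P$-edges leaving $x_g$ are present. The choice is therefore coherent and describes a clique. □

**Lemma 4.** Suppose $n/\theta_d\to\infty$. For fixed $k$ and all sufficiently large $m$, the test can be chosen independently of $G$ so that $\mathcal K_G$, padded to size $N=m^5$ with assertions on fresh symbols, lies in $\mathcal C(n,d)$.

*Proof.* For fixed $k$, we have $|U|=O(m^2)$ and $O(\log m)$ roles. So the unpadded size is $O(m^4\log m)$.

If $d(N)\le\log\log N$, use the permutation test, for which $s=O(\log m/\log\log m)$. Otherwise use the block test with $b=\min(\ell,\lfloor d(N)/2\rfloor)$. In both cases there are at most $d(N)$ defeasible role axioms, and $s=O(\theta_d(N))$. Hence $3k^2s\le n(N)$ for large $m$. □

**Theorem 2.** Let $d(N)$ be computable in time polynomial in $N$, and let $n/\theta_d\to\infty$. On $\mathcal C(n,d)$:

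1. under ETH, neither model existence nor justification is in PTime, even for $\chi$ over named individuals;
2. under NETH, instance checking is not in coNP.

*Proof.* Split a 3-CNF with $q$ clauses into $k$ groups of at most $\lceil q/k\rceil$ clauses. Let a vertex be a group together with a consistent choice of one literal from each of its clauses. Join two vertices if they belong to different groups and are jointly consistent. This graph has $m=O(3^{q/k})$ vertices, and it has a $k$-clique iff the formula is satisfiable. Add isolated vertices if $m$ is too small for Lemma 4.

By Lemmas 2–4, a polynomial algorithm for either problem in (1) decides satisfiability in time $O(m^c)$, with $c$ independent of $k$. Likewise, an NP algorithm for non-entailment recognizes the unsatisfiable formulas in nondeterministic time $O(m^c)$. As $k$ is arbitrary, these bounds contradict ETH and NETH, respectively. □

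For $d(N)\ge\log N$ we have $\theta_d\le2$. Under these hypotheses, the constant in the results of Bozzato et al. thus cannot be replaced by any function that tends to infinity. Without defeasible role axioms, it can be raised to $\log N/\log\log N$ and no further.

### 4.3 Size of Datalog Translations

In the ASP translation of Bozzato et al., assertions enter as facts. Once the overriding atoms are fixed, clashing sets are derived by a definite program, in which strongly negated atoms count as new atoms. Their proposed extension by equality environments, with iteration over all environments, works in the same way. We show that this method cannot pass the threshold with polynomial groundings.

Let $\mathcal B$ be a set of negative role assertions, regarded as atoms. A *refutation program* for $(\mathcal K,\mathcal B,\chi)$ is a ground definite program $P$ with an atom $\mathit{clash}$ such that, for all $\mathcal B'\subseteq\mathcal B$,
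$$P\cup\mathcal B'\vdash\mathit{clash}\quad\text{iff}\quad\mathcal K\cup\mathcal B'\text{ has no }\chi\text{-model}.$$
The program may depend arbitrarily on $\mathcal K$, $\mathcal B$ and $\chi$. In our construction, refuting $\chi_0$ is the same as deriving the clashing literal $\neg\mathit{Ok}(o)$ under $\chi_1$.

**Theorem 3.** Let $n/\theta_d\to\infty$. For every $c$ there are triples $(\mathcal K,\mathcal B,\chi)$, with $\mathcal K\cup\mathcal B\in\mathcal C(n,d)$ of arbitrarily large size $N$ and $|\chi|\le N$, whose refutation programs all have size greater than $N^c$.

*Proof.* Let $\mathcal K\cup\mathcal B$ be the DKB of Lemma 4 for the edgeless graph, split so that $\mathcal B$ consists of the assertions (1). Let $P$ be a refutation program for $\chi_0$.

Represent all assertions for the same non-edge by one Boolean variable. Unrolling the immediate consequence operator for $|P|$ rounds gives a monotone circuit of size $O(|P|^2)$. By Lemma 3, it accepts the set of non-edges of $G$ iff $G$ has no $k$-clique. Exchanging $\wedge$ with $\vee$, and $0$ with $1$, gives a monotone circuit for $k$-clique in the edge variables.

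For fixed $k\ge3$, such circuits have size $\Omega((m/\log m)^k)$ (Alon and Boppana 1987). Since $N=m^5$, any $k>10c$ suffices. □

### 4.4 Data Complexity

**Theorem 4.** There is a TBox with one defeasible axiom for which both conclusions of Theorem 2 hold, under ETH and NETH respectively, on the $n(N)$-de safe DKBs with this TBox whenever $n(N)/\log N\to\infty$.

*Proof.* Given a 3-CNF $\varphi$ with $q$ clauses, let $U$ consist of its clauses, the literals over its variables, $o$ and $o'$. Use the device of Section 4.1, assert $\mathit{Cl}(c)$ for each clause $c$, and add
$$\mathit{Cl}\sqsubseteq\exists H,\qquad\exists H^-\sqsubseteq\exists P,\qquad\exists H^-\sqsubseteq\neg\exists P^-.$$
Confine $H$ to the pairs $(c,o)$ and $(c,\xi)$ with $\xi\in c$. Confine $P$ to $(o,o')$ and the pairs $(\xi,\bar\xi)$ of complementary literals. The TBox does not depend on $\varphi$, and there are $2q$ critical terms.

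Sending every clause to $o$ gives a $\chi_1$-model. A $\chi_0$-model exists iff one can choose a literal from each clause without choosing complementary ones, that is, iff $\varphi$ is satisfiable.

Fix a rational $\varepsilon>0$. For large $q$, pad the DKB with assertions on fresh individuals to size $N=2^{\lceil\varepsilon q\rceil}$; then $2q\le n(N)$. By Lemma 2, algorithms of the excluded kinds would run in time $2^{O(\varepsilon q)}$ for every $\varepsilon$, contradicting ETH or NETH. □

## 5 Reasoning with Many Unnamed Exceptions

We now turn to the polynomial bound on $n$. Here the unnamed individuals must encode a structure that is too large to be listed in the assertions. We use the following problem.

A *wiring instance* is a circuit computing maps $g_{j,\beta}:\{0,1\}^\ell\to\{0,1\}^\ell$ for $0\le j\le3$ and $\beta\in\{0,1\}$. A *wiring* consists of maps $\pi_0,\dots,\pi_3$ with $\pi_j(w)\in\{g_{j,0}(w),g_{j,1}(w)\}$ for all $w$. It is *solvable* if some map $\sigma$ satisfies
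$$\sigma(w)\in\{\pi_1(w),\pi_2(w),\pi_3(w)\}\quad\text{and}\quad\pi_0(\sigma(w))\ne\sigma(w')\qquad\text{for all }w,w'.$$

**Lemma 5.** Let $\mathcal L$ be decidable in $\Sigma_2$-time $t$, where $t(|x|)$ is $|x|^a$ or $2^{|x|^a}$ for an integer $a\geq1$. From $x$ one can compute a wiring instance with $\ell=O(\log t(|x|))$ that has an unsolvable wiring iff $x\in\mathcal L$. The time is $O((|x|+\ell)^c)$, with $c$ independent of $\mathcal L$.

*Proof.* Apply the Cook–Levin construction to the negation of the universal phase. This gives a 3-CNF $\varphi(Y,Z)$ of size $t^{O(1)}$ such that $x\in\mathcal L$ iff some assignment to $Y$ leaves $\varphi$ unsatisfiable. As in the hardness proof for Succinct 3SAT (Papadimitriou 1994, Chapter 20), a clause is computed from its index by index arithmetic and a lookup in $x$. So a circuit listing the clauses can be built within the stated time.

Let each word name a literal, with the last bit giving its sign, and let $g_{0,\beta}$ flip this bit. Words also index clauses: for $j=1,2,3$, let $g_{j,\beta}$ return the $j$-th literal of the indexed clause. For each $y\in Y$, reserve a further index on which $g_{j,0}$ returns $y$ and $g_{j,1}$ returns $\neg y$, for $j=1,2,3$. Unused indices repeat a clause of $\varphi$.

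A wiring thus adds to $\varphi$, for each $y\in Y$, one of the clauses $y$, $\neg y$ and $y\vee\neg y$. It is solvable iff the resulting formula is satisfiable. □

**Proposition 2.** From a wiring instance one can construct in polynomial time a DKB $\mathcal K$ such that $\mathcal K\not\models\mathit{Ok}(o)$ iff some wiring is unsolvable. If $N$ is the size of $\mathcal K$, its chase has at most $2^\ell N^{O(1)}$ terms.

The proof is in Appendix A.2. The exceptions store a binary tree with pointers between its leaves. The exception at $o$ can be avoided by exhibiting a wrong pointer or a solution, so it is justified only if neither exists.

**Theorem 5.** Let the number of defeasible role axioms be unrestricted.

1. Instance checking for non-recursive DKBs is coNExp$^{\rm NP}$-complete. Hardness holds even if the chase is finite.
2. If $\log n(N)/\log N\to\infty$, then instance checking on $n(N)$-de safe DKBs is not in $\Pi^p_2$.

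*Proof.* (1) By Lemma 1(2) and Proposition 1(1), the existence of an $X$-model has a witness checkable in time polynomial in $N+|X|+n$. Guessing $\chi$ as in Theorem 1 thus decides non-entailment in $\Sigma_2$-time polynomial in $N+n$. In a non-recursive DKB, no function symbol repeats in a critical term (Appendix A.1), so $n\le2^{N^{O(1)}}$. Since NExp$^{\rm NP}$ is exponential $\Sigma_2$-time, membership follows. Hardness follows from Lemma 5 and Proposition 2.

(2) Let $\mathcal L\in\Sigma^p_2$. Then $\ell=O(\log|x|)$, so the combined reduction takes time $O(|x|^{c})$ with $c$ independent of $\mathcal L$. Pad its output so that $N\ge|x|$. The number of critical terms is polynomial in $N$, with an exponent depending on $\mathcal L$. It is therefore at most $n(N)$ for all but finitely many $x$.

A $\Pi^p_2$ bound for instance checking would now give one exponent $c'$ such that every language in $\mathrm{NP}^{\rm SAT}$ is accepted in nondeterministic time $O(|x|^{c'})$ with a SAT oracle. This contradicts the nondeterministic time hierarchy theorem (Žák 1983), which holds relative to every oracle. □

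## 6 Related Work

The closest results are Proposition 11 and Theorem 7 of Bozzato et al. (2021). From their proofs we take the identification of critical terms with exceptional elements, and the use of a domain concept, negative role assertions and an escape individual. Theorem 4 combines this device with padding. The threshold $\theta_d$ additionally requires the two comparison tests of Section 4.2.

Color coding is due to Alon et al. (1995). Papadimitriou and Yannakakis (1999) used it to evaluate acyclic conjunctive queries with inequalities on $k$ variables with a factor $2^{O(k\log k)}$; see also Koutris et al. (2015). Proposition 1 adapts their approach. In our setting, both the generation of a term and its conflicts depend on where terms are placed, and defeasible role axioms add a separate cost. Storing information in a permutation is a known source of such running times (Lokshtanov et al. 2018).

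Justified exceptions are closely related to circumscription. Bonatti et al. (2011) proved $\Pi^p_2$-completeness for DL-Lite$_\mathcal R$ with defeasible concept inclusions and varying predicates, and used defeasible inclusions to close concepts. Further results on circumscribed DL-Lite are given by Lutz et al. (2023) and, including minimized roles, by Bonatti et al. (2023). The class NExp$^{\rm NP}$ appears for concept-circumscribed $\mathcal{ALC}$ (Bonatti et al. 2009) and for minimal models of acyclic $\mathcal{EL}$ knowledge bases (Di Stefano et al. 2025). Like the latter work, Proposition 2 lets minimality search for defects, in the spirit of saturation (Eiter and Gottlob 1995). It has to do so without conjunctions or qualified existentials on the left of inclusions.

## 7 Conclusion

We have determined how far derivation exception safety can be relaxed for instance checking, assuming unique names and defeasible axioms in normal form. Under NETH, the coNP bound ends at $\theta_d(N)$ critical terms, and at $\log N$ in data complexity. With unrestricted defeasible role axioms, the $\Pi^p_2$ bound ends at polynomially many, unconditionally.

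Theorem 3 concerns definite derivations of clashing sets and does not cover encodings that use disjunction or further default negation. Below the threshold, it would be interesting to see whether the hash functions of Appendix A.1 are a practical replacement for equality environments.

## Appendix A Proofs of Main Results

### A.1 Reasoning with Few Unnamed Exceptions

*Proof of Proposition 1.* The terms form a forest in which $f_Q(t)$ is a child of $t$. An *item* is a term, a pair of named individuals, or a pair consisting of a term and its parent, in either order. Every atom of the chase lies on an item.

Under a placement $p$, the *site* of an item $i$ is $p(i)$. Its *label* is the set of concept names or roles, including inverse roles, that hold on it in $\mathit{Ch}_p$. A term is *active* if it is named or occurs in $\mathit{Ch}_p$, and an item is active if its terms are.

A set of symbols *clashes at* a site $z$ if putting these symbols on $z$ violates a negative clause that is not exempt there. As noted in the proof of Lemma 1, only negative clauses can fail. Thus $\mathcal I_p$ is an $X$-model iff at no site the union of the labels clashes.

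**Step 1: a finite forest.** No clause passes information from a term to a child, or to the edge between them, except by creating that edge. So in $\mathit{Ch}$, the atoms on $f_Q(t)$, on the edge to its parent, and on everything below it depend only on $Q$. In particular, whether a Skolem term of $\mathit{Ch}$ is critical depends only on its outermost symbol. No symbol repeats in a critical term, since pumping would give infinitely many critical terms.

Let $V$ consist of the named individuals and all subterms of critical terms. Then $|V|=O(N(n+1))$. We compute $V$ by depth-first search, following only symbols from which a critical symbol is reachable.

Consider a term $w\notin V$ of the chase. No defeasible clause applies to an atom containing $w$. The terms $w$ and its children are fixed by $p$ and have no other preimages. Hence an item containing $w$ shares its site with no other item, and that site is neither named nor a loop.

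Consequently, whether an active child $f_Q(t)\notin V$ causes a clash, on its edge or below, depends only on $Q$. Call $Q$ *bad* if it does. The bad roles are found in polynomial time by reachability among the function symbols.

**Step 2: patterns.** The *pattern* of $p$ records whether $(\gamma,p(i))\in X$ for each positive defeasible role clause $\gamma$ and each of the two pairs $i$ formed by a critical term and its parent. There are at most $2^{4dn}$ patterns.

Fix a pattern. The label of a named pair is determined by the assertions and $X$. If the edge to $f_Q(t)$ is active, its labels are obtained by closing $Q$ under the non-exempt role clauses, so they are determined by the pattern.

Now let $t\in V$ be active with site $z$. Start with the concept names supplied by its parent edge or, if $t$ is named, by the assertions and named pairs. Close under the concept clauses not exempt at $z$. Whenever a name $A$ with $A\sqsubseteq\exists Q$ is obtained, also add the names that the edge to $f_Q(t)$ supplies to $t$. The result is the label of $t$, and it depends only on the pattern and $z$.

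Write $\lambda(i,z)$ for the label of an active item $i$ at site $z$, and put $\lambda(i,z)=\emptyset$ if $z$ is not a possible site of $i$. These labels are computable in polynomial time. Moreover:

> (∗) $f_Q(t)$ is active iff $t$ is active and $\lambda(t,p(t))$ contains some $A$ with $A\sqsubseteq\exists Q$.

For a given $p$, we can now compute all labels on $V$, look for clashes, and look for active children outside $V$ with bad roles. This proves (1).

**Step 3: collisions.** Call a term an *anchor* if it is named or critical. The *tracked* items are the critical terms and both orientations of each forest edge in $V$ that has an anchor as an endpoint.

At most $n$ edges have a critical child. Also, at most $n$ edges in $V$ have an anchor as parent. Indeed, choose a critical term of least depth at or below the child. The edge is recovered from this term by going up to the next anchor. Hence there are at most $5n$ tracked items.

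An untracked item over $V$ consists either of named individuals or of non-critical Skolem terms. In the second case it is alone on its site. In the first case it is its own site $z$, and the pattern determines its label $\lambda_0(z)$. Put $\lambda_0(z)=\emptyset$ for all other sites.

Let $Z$ be the set of elements and pairs over $\Delta_X\cup V$. A *budget* $\Lambda$ assigns a set of symbols to each $z\in Z$. A placement *obeys* $\Lambda$ if:

- (a) it has the fixed pattern;
- (b) for each active tracked item $i$ with site $z$, we have $\lambda(i,z)\subseteq\Lambda(z)$, and $\Lambda(z)\cup\lambda_0(z)$ does not clash at $z$;
- (c) no active untracked item over $V$ has a label that clashes at its site;
- (d) no term of $V$ has an active child outside $V$ whose role is bad.

If $p$ obeys any budget, then $\mathcal I_p$ is an $X$-model. Give each $t\in V$ a variable that ranges over its possible sites together with an activity bit, named terms being active. Conditions (∗) and (a)–(d) constrain only single variables and parent–child pairs. So bottom-up dynamic programming decides in polynomial time whether some placement obeys $\Lambda$.

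**Step 4: few budgets suffice.** For $n=0$ the budget is irrelevant, so let $n\ge1$. There is a family of $2^{O(n)}\log|Z|$ maps $\eta:Z\to\{1,\dots,5n\}$ such that every set of at most $5n$ sites is mapped injectively by one of them. It can be constructed in time $2^{O(n)}|Z|^{O(1)}$ (Alon et al. 1995; Naor et al. 1995).

Suppose $\mathcal I_p$ is an $X$-model and $p$ has the fixed pattern. Let $Z_p$ be the set of sites of its active tracked items, and let $\eta$ be injective on $Z_p$. Then $p$ obeys every budget that assigns to each $z\in Z_p$ the union of the labels of the active tracked items at $z$. It suffices to enumerate a family that contains such a budget.

For (2), try every $\eta$ and every partial map $c$ from the tracked items to $\{1,\dots,5n\}$, and set
$$\Lambda(z)=\bigcup\{\lambda(i,z):c(i)=\eta(z)\}.$$
The restriction of $\eta\circ p$ to the active tracked items gives the required budget. Including the patterns, there are $2^{4dn}(5n+1)^{5n}2^{O(n)}\log|Z|$ trials.

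For (3), the labels of tracked items use only symbols of the fixed TBox. Try every $\eta$ and every map $c$ from $\{1,\dots,5n\}$ to sets of these symbols, and set $\Lambda=c\circ\eta$. Since $d$ is constant, there are $2^{O(n)}\log|Z|$ trials. □

### A.2 Reasoning with Many Unnamed Exceptions

*Proof of Proposition 2.* Extend the instance by letting $g_{4,0}=g_{4,1}$ be the cyclic shift of words. This extra pointer will keep the leaves distinct. Below, $0\le j\le4$, $1\le i\le\ell$ and $\beta\in\{0,1\}$. As usual, $B\sqsubseteq\exists R.B'$ abbreviates $B\sqsubseteq\exists R'$, $R'\sqsubseteq R$ and $\exists R'^-\sqsubseteq B'$, with $R'$ fresh.

**Skeleton.** Assert $L_0(r)$ and add
$$L_{i-1}\sqsubseteq\exists E_{i,\beta},\quad \exists E_{i,\beta}^-\sqsubseteq L_i,\quad \exists E_{i,0}^-\sqsubseteq\neg\exists E_{i,1}^-,\quad E_{i,\beta}\sqsubseteq E_i,\quad L_\ell\sqsubseteq\exists W_j,$$
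and $W_j\sqsubseteq W$ for $j=1,2,3$. For each *skeleton role* $R\in\{E_{i,\beta},E_i,W_j,W\}$, add $\mathrm D(R\sqsubseteq\mathit{Nil})$. Make $\mathit{Nil}$ empty by $\mathrm{Dis}(\mathit{Nil},\mathit{Nil})$. Every edge of a skeleton role is thus an exception.

**Control.** Let $\Phi$ be a CNF with variables $\mathit{sol}$ and $\mathit{err}_j$, vectors $x_{j,0},x_{j,1},x_{j,2}$ of $\ell$ variables each, and variables for circuit gates. It expresses
$$\mathit{sol}\vee\mathit{err}_0\vee\dots\vee\mathit{err}_4\qquad\text{and}\qquad x_{j,\beta}=g_{j,\beta}(x_{j,2})\ \text{ for all }j,\beta,$$
and contains the clause $y\vee\neg y$ for every variable $y$.

Use the device of Section 4.1, with $U$ consisting of $r$, $o$ and the literals. For each clause $c$, add $L_0\sqsubseteq\exists H_c$ and confine $H_c$ to $\{r\}\times(c\cup\{o\})$. For each literal $\xi$, add
$$H_c\sqsubseteq T_\xi\ \ (\text{all }c),\qquad\mathrm D(T_\xi\sqsubseteq S_\xi),\qquad\exists S_\xi\sqsubseteq\neg\exists S_{\bar\xi},$$
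and mask this defeasible axiom at $(r,a)$ for every $a\in U\setminus\{\xi\}$. Write $[\xi]$ for $\exists S_\xi$. An edge $H_c(r,\xi)$ forces $r$ into $[\xi]$ and into no other such concept. An edge $H_c(r,o)$ forces it into none.

**Tests.** A *sweep* of depth $q$ from $B$ consists of fresh names $F_0,\dots,F_q$ with $B\sqsubseteq F_0$ and $F_{i-1}\sqsubseteq\exists E_{i,\beta}.F_i$ for all $i\le q$ and both $\beta$. Add the following, where $a\in\{0,1,2\}$.

- (T1) A sweep of depth $\ell$ from $[\mathit{sol}]$, with $F_\ell\sqsubseteq\exists W.\mathit{True}$, $\mathit{True}\sqsubseteq\exists W_0.\mathit{False}$ and $\mathit{True}\sqsubseteq\neg\mathit{False}$.
- (T2) $[\mathit{err}_j]\sqsubseteq C_{j,a,0}$ and $C_{j,a,i-1}\sqsubseteq\exists E_i.C_{j,a,i}$.
- (T3) For each literal $\xi$ stating that bit $i$ of $x_{j,a}$ is $\beta$, a sweep of depth $i-1$ from $[\xi]$, with $F_{i-1}\sqsubseteq\exists E_{i,1-\beta}.G_\xi$ and $G_\xi\sqsubseteq\neg C_{j,a,i}$.
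- (T4) $C_{j,2,\ell}\sqsubseteq\exists W_j.M_j$ and $M_j\sqsubseteq\neg C_{j,\beta,\ell}$ for both $\beta$.

Informally, (T1) guesses a solution. The axioms (T2) walk down the tree, (T3) steers the walks to the addresses $x_{j,a}$, and (T4) requires that a pointer misses both permitted targets.

The construction takes polynomial time. In the chase, $L_0$ and the concepts $[\xi]$ hold only at $r$. A sweep with its attached axioms creates at most $2^i$ terms at level $i\le\ell$, each with a skeleton of size $O(2^{\ell-i})$ below it, and $O(2^\ell)$ further terms. There are $O(\ell)$ sweeps. The skeleton below $r$ has size $O(2^\ell)$, and the other axioms add $O(N)$ terms. This gives the bound on the chase.

**An unsolvable wiring gives a countermodel.** Let $\pi$ be unsolvable, and let $\pi_4$ be the shift. Identify the empty word with $r$, and the other words of length at most $\ell$ with distinct elements outside $U$. Take the edges $E_{i,\beta}(v,v\beta)$ for $|v|=i-1$ and $W_j(w,\pi_j(w))$ for $|w|=\ell$, together with the resulting $E_i$- and $W$-edges. Let $\chi$ be $\chi_1$ together with the exceptions at all these edges.

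This skeleton extends to a $\chi$-model by sending every $H_c$ to $o$, which triggers no test. In any $\chi$-model, the skeleton roles contain only the listed edges. Since the listed $E_{i,\beta}$ and $W_j$ are functional, induction on the level shows that all listed edges are present. So their exceptions are justified. It remains to show that no $\chi$-model satisfies $\mathit{Ok}(o)$.

Suppose one does. Then each $H_c$ leads from $r$ to a literal of $c$, so the literals $\xi$ with $r\in[\xi]$ form a satisfying assignment of $\Phi$. There are two cases.

- If $\mathit{sol}$ is true, the sweep in (T1) reaches every leaf $w$. Choosing a $W$-successor $\sigma(w)$ in $\mathit{True}$ for each $w$ solves $\pi$, a contradiction.
- If $\mathit{err}_j$ is true, (T2) gives for each $a$ a path from $r$ to a leaf through the concepts $C_{j,a,i}$. By (T3), its $i$-th step follows bit $i$ of $x_{j,a}$, so it ends at $x_{j,a}$. By (T4), $\pi_j(x_{j,2})$ differs from both $g_{j,0}(x_{j,2})$ and $g_{j,1}(x_{j,2})$, again a contradiction.

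Thus $\chi$ is justified, and $\mathcal K\not\models\mathit{Ok}(o)$.

**A countermodel gives an unsolvable wiring.** Let $\chi$ be justified, and let $\mathcal I$ be a $\chi$-model falsifying $\mathit{Ok}(o)$. Then $\chi\supseteq\chi_1$, and by justification no $\chi$-model satisfies $\mathit{Ok}(o)$.

Choose successor functions $e_{i,\beta}$ for $E_{i,\beta}$ and $s_j$ for $W_j$ in $\mathcal I$. Define $h$ on words by $h(\epsilon)=r$ and $h(v\beta)=e_{|v|+1,\beta}(h(v))$. The map $h$ need not be injective. However, by the disjointness axioms of the skeleton:

> (†) words of equal length with different last bits have different images.

For a satisfying assignment $\tau$ of $\Phi$, build an interpretation $\mathcal J_\tau$ as follows.

- Take the asserted facts and $\mathit{Ok}(o)$.
- Interpret $L_i$ by the images of the words of length $i$. Take the edges chosen by $e_{i,\beta}$ on $L_{i-1}$ and by $s_j$ on $L_\ell$, with the resulting $E_i$- and $W$-edges. They occur in $\mathcal I$, so their exceptions are in $\chi$.
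- Send each $H_c$ to a literal of $c$ that is true under $\tau$, and add the resulting $T$-edges and unmasked $S$-edges. Then $r\in[\xi]$ exactly for the true literals $\xi$.
- Let each triggered sweep cover the levels $L_i$ up to its depth. Let each triggered $G_\xi$ consist of the images of the words of length $i$ with last bit $1-\beta$.

The fresh subroles take the edges used here and below, and the symbols of untriggered tests are empty. If the remaining triggered axioms can be satisfied along the chosen edges, then $\mathcal J_\tau$ extends to a $\chi$-model of $\mathit{Ok}(o)$, which is impossible. We use this twice.

First, suppose that $s_j(h(w))\notin\{h(g_{j,0}(w)),h(g_{j,1}(w))\}$ for some $j$ and some $w$ of length $\ell$. Choose $\tau$ with $x_{j,2}=w$, with $\mathit{err}_j$ true, and with $\mathit{sol}$ and the other error variables false. Let $C_{j,a,i}$ contain only the image of the length-$i$ prefix of $x_{j,a}$, for $0\le i\le\ell$, and let $M_j=\{s_j(h(w))\}$. Then (T2) and (T4) hold, and (T3) holds by (†). As this is impossible, we have
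$$s_j(h(w))\in\{h(g_{j,0}(w)),h(g_{j,1}(w))\}\qquad\text{for all }j\text{ and }w.\tag{2}$$

By (2) for $j=4$, if two words of length $\ell$ have the same image, then so do their cyclic shifts. Iterating and applying (†), the two words agree in every bit. Hence $h$ is injective on words of length $\ell$, and the equations $h(\pi_j(w))=s_j(h(w))$ define a wiring $\pi$.

Second, suppose that $\sigma$ solves $\pi$. Choose $\tau$ with $\mathit{sol}$ true and all error variables false. Interpret $\mathit{True}$ by the elements $h(\sigma(w))$ and $\mathit{False}$ by the elements $h(\pi_0(\sigma(w)))$. These sets are disjoint because $h$ is injective on leaves, so (T1) holds. This too is impossible, and therefore $\pi$ is unsolvable. □
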